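# Wavelet estimators of density derivatives for stationary ergodic processes: a counterexample and a short proof of a corrected rate

Claude

*Autonomous unpublished manuscript*

**Abstract:** Didi and Bouzebda state a polynomial rate for the integrated mean square error (IMSE) of linear wavelet estimators of density derivatives, under ergodic assumptions that carry no rate. We show that this statement is false. Under all of their assumptions, the IMSE can exceed any prescribed sequence tending to zero, whatever the resolution level. We then give a short proof of a corrected statement. For a stationary process with conditional densities and a square-integrable target, one martingale inequality bounds the IMSE from both sides. On compact sets, for sufficiently smooth densities and at the usual resolution level, it yields a necessary and sufficient condition for the rate known for independent data. For univariate Gaussian processes with positive innovation variance, we express this condition through the covariances.

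**Keywords:** density derivatives; ergodicity; wavelet estimators; martingale differences; long memory

**Mathematics Subject Classification:** 60G10, 60G42, 62G07, 62G20

## 1. Introduction

Estimates of the derivatives of a density are used to locate modes and to evaluate Fisher information [1, 2]. Wavelet projections are a convenient way to build them, because their bias is governed directly by Besov smoothness [3]. Prakasa Rao studied such estimators for independent observations [4, 5], and mixing sequences are treated in [6]. For kernel and piecewise polynomial density estimators, Dedecker and Merlevède [7] obtain rates that depend on the decay of dependence coefficients.

Didi and Bouzebda [8] propose to dispense with any quantitative control of the dependence. Their main result, [8, Theorem 3.1], concerns a stationary ergodic process in $\mathbb R^d$ whose averaged conditional densities converge to the marginal density $f$. It asserts that, if $f$ and $\partial^\beta f$ belong to $\mathbf B_{s,p,q}$ with $s>1/p$, then

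$$
\mathbb E\big\|\widehat{(\partial^\beta f)}_n-\partial^\beta f\big\|_2^2=O\big(n^{-2(s-|\beta|)/(2s+1)}\big). \tag{1.1}
$$

**This statement cannot be proved at its stated strength, because it is false.** It fails already for $d=1$, $\beta=0$ and a compactly supported $C^\infty$ density (Theorem 3.3 below). We therefore prove a corrected version, Theorem 3.2. On compact sets and under the smoothness assumptions of [8], it gives (1.1), with $2s+d$ in place of $2s+1$, under one additional condition, which is also necessary. The probabilistic part of the proof uses only the orthogonality of martingale differences in $L_2(\mathbb R^d)$. It needs no Burkholder–Rosenthal inequality, Taylor expansion or count of the nonzero coefficients.

The ingredients are classical. Centering at conditional densities is used in [8], and earlier by Györfi [9] and by Wu and Mielniczuk [10]. Summing squared basis functions by their bounded overlap is standard for independent data [3, Chapter 10]. The counterexample reflects the absence of a universal speed in the ergodic theorem [11], and uses a chain with long holding times of the kind considered in [12]. Adams and Nobel [13] proved that no density estimator is consistent for all ergodic processes having a density. Our example must in addition meet the smoothness and conditional density assumptions of [8]. We know of no earlier correction of (1.1).

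Section 2 fixes the setting and Section 3 states the results. Section 4 treats Gaussian processes, and Section 5 concludes. The proofs are in Appendix A.

**Notation.** We write $\|\cdot\|_p$ for the norm of $L_p(\mathbb R^d)$ and $\|\cdot\|_D$ for that of $L_2(D)$. Constants $C$ do not depend on $n$ or $m$. The relation $a_n\asymp b_n$ means that $a_n=O(b_n)$ and $b_n=O(a_n)$.

## 2. Mathematical backgrounds

### 2.1. Linear wavelet estimator

Let $\phi\in C^r$, with $r\ge1$, be the real scaling function of a multiresolution analysis of $L_2(\mathbb R^d)$, supported in $[-L,L]^d$. For each integer $m\ge0$, the functions
$$\phi_{m,k}(x)=2^{md/2}\phi(2^mx-k),\qquad k\in\mathbb Z^d,$$
form an orthonormal basis of a space $V_m$. Let $P_m$ be the orthogonal projection onto $V_m$.

The support of $\phi_{m,k}$ lies in the cube $I_{m,k}=2^{-m}(k+[-L,L]^d)$. For fixed $m$, each point belongs to at most $(2L+1)^d$ of these cubes. A cube that meets a set $D$ is contained in $D^+=\overline D+[-2L,2L]^d$.

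Throughout, $(X_i)_{i\geq1}$ is strictly stationary with marginal density $f$, and is adapted to a filtration $(\mathcal F_i)_{i\ge0}$. In [8] this is the natural filtration. We assume that $X_i$ has a conditional density $f_i$ given $\mathcal F_{i-1}$, and set
$$\bar f_n=\frac1n\sum_{i=1}^nf_i.$$
Fix a multi-index $\beta$ with $b=|\beta|\le r$, and assume that the weak derivative $u=\partial^\beta f$ belongs to $L_2$. The estimator of $u$ studied in [8] is

$$
\widehat u_{n,m}=\frac1n\sum_{i=1}^nH_m(X_i),\qquad H_m(y)=(-1)^b\sum_{k\in\mathbb Z^d}(\partial^\beta\phi_{m,k})(y)\,\phi_{m,k}\in V_m .
$$

For $g\in L_1$, put $T_mg=\int H_m(y)g(y)\,dy$. Integration by parts in each coefficient gives

$$
T_mg=P_m\partial^\beta g\quad\text{whenever }\partial^\beta g\in L_2. \tag{2.1}
$$

### 2.2. Besov spaces

We use the standard approximation inequality [14, Chapter 2]: for $0<t<r$ and $1\le p\le\infty$,

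$$
\|P_mg-g\|_p\le C2^{-mt}\|g\|_{\mathbf B_{t,p,\infty}}. \tag{2.2}
$$

We also use two standard facts [15]. The Sobolev space $W^{k,2}$ embeds continuously in $\mathbf B_{t,2,\infty}$ for $0<t<k$. If $s>b$, then either of the conditions $f\in\mathbf B_{s,p,q}$ and $u\in\mathbf B_{s,p,q}$ implies $u\in\mathbf B_{s-b,p,\infty}$.

## 3. Assumptions and main results

In [8], the process is ergodic and $f$ is bounded and differentiable up to order $r$, which we read as $f\in C^r$. The following conditions are also imposed there, with $0<s<r$ and $1\le p,q\le\infty$.

- **(C.1)** For each $x$, $\bar f_n(x)\to f(x)$ almost surely and in mean square.
- **(C.2)** $\sup_x|\bar f_n(x)-f(x)|\to0$ in the same two senses.
- **(C.3)** $\partial^\beta f\in\mathbf B_{s,p,q}$.
- **(C.4)** $\partial^\beta f_i\in\mathbf B_{s,p,q}$ for every $i$.

We assume none of this unless we say so. For a Borel set $D\subset\mathbb R^d$, define the risk, the squared bias and the dependence term by

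$$
R_{n,m}=\mathbb E\|\widehat u_{n,m}-u\|_D^2,\qquad B_m=\|P_mu-u\|_D^2,\qquad \Delta_{n,m}=\mathbb E\|T_m(\bar f_n-f)\|_D^2 .
$$

**Theorem 3.1.** *In the setting of Section 2.1, for all $D$, $n\ge1$ and $m\ge0$,*

$$
\Big|R_{n,m}^{1/2}-(B_m+\Delta_{n,m})^{1/2}\Big|\le\Big(\frac{A\,2^{m(d+2b)}}n\Big)^{1/2}, \tag{3.1}
$$

$$
\Delta_{n,m}\le A'\,2^{2mb}\,\mathbb E\|\bar f_n-f\|_{D^+}^2, \tag{3.2}
$$

*where $A=(2L+1)^d\|\partial^\beta\phi\|_\infty^2$ and $A'=(2L+1)^d\|\partial^\beta\phi\|_2^2$.*

The bias does not involve the dependence, and it obeys the usual bound.

**Lemma 3.1.** *Let $b<s<r$ and $u\in\mathbf B_{s-b,p,\infty}$. Then $B_m=O(2^{-2m(s-b)})$ in each of the following cases:*

1. *$p=2$, and $D$ is arbitrary;*
2. *$p>2$, and $D$ or the support of $f$ is compact;*
3. *$p<2$, $f\in C^r$, and $D$ or the support of $f$ is compact.*

For compact $D$, the setting announced in the abstract of [8], the lemma covers every $p$ and $q$ allowed there. We can now state the corrected form of (1.1). Put
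$$\rho_n=n^{-2(s-b)/(2s+d)}.$$

**Theorem 3.2.** *Assume the hypotheses of Lemma 3.1, in any of its three cases, and let $2^{m(n)}\asymp n^{1/(2s+d)}$. Then*

$$
R_{n,m(n)}=O(\rho_n)\quad\Longleftrightarrow\quad\Delta_{n,m(n)}=O(\rho_n).
$$

*In particular, $R_{n,m(n)}=O(\rho_n)$ under the following quantitative version of (C.1):*

- **(C.1′)** $\ \mathbb E\|\bar f_n-f\|_{D^+}^2=O\big(n^{-2s/(2s+d)}\big)$.

For $d=1$, the level and the rate are those of [8]. For independent observations with their natural filtration, $\bar f_n=f$ and (C.1′) is automatic. The next theorem shows that (C.1)–(C.4) give no rate at all.

**Theorem 3.3.** *Fix $d$, $\phi$, $\beta$ and a positive sequence $a_n\to0$. There exist a unit cube $D$ and a stationary, strongly mixing, hence ergodic, process with the following properties for its natural filtration.*

1. *The densities $f$ and $f_i$ are convex combinations of two fixed, compactly supported $C^\infty$ densities.*
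2. *Conditions (C.1)–(C.4) hold for all $s,p,q$.*
3. *For all sufficiently large $n$,*
$$
\mathbb E\Big[\inf_{m\ge0}\|\widehat u_{n,m}-u\|_D^2\Big]\ge a_n .
$$

Taking $a_n=1/\log(n+1)$ contradicts (1.1) for every $s>b$. This holds on $\mathbb R^d$ and on a compact set, even if the level is chosen from the data.

When (C.4) holds in a uniform sense, the criterion of Theorem 3.2 can be stated without wavelets.

**Corollary 3.1.** *Let $b<s<r$, let $D$ be any Borel set, and assume*

- **(C.4′)** $\ \sup_i\mathbb E\|\partial^\beta f_i\|^2_{\mathbf B_{s-b,2,\infty}}<\infty$.

*Then the following statements hold.*

1. *If $2^{m(n)}\asymp n^{1/(2s+d)}$, then $R_{n,m(n)}=O(\rho_n)$ if and only if $\mathbb E\|\partial^\beta(\bar f_n-f)\|_D^2=O(\rho_n)$.*
2. *If the process is ergodic, $m(n)\to\infty$ and $2^{m(n)(d+2b)}/n\to0$, then $R_{n,m(n)}\to0$.*

Thus, under (C.4′), condition (C.1′) is itself necessary when $\beta=0$ and $D=\mathbb R^d$. The process of Theorem 3.3 satisfies (C.4′), so no rate can be added to the second statement.

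**Remark 3.1.** The decisive gap in [8] is in the proof of its Lemma A.4. Equation (A.13) there bounds the contribution of $\bar f_n-f$ only by $o(1)$. That term is then absorbed into $O(2^{2mb}/n)$. It is the coefficientwise form of $\Delta_{n,m}$.

**Remark 3.2.** The dimension must enter even for independent observations. For these,

$$
n\,\mathbb E\|\widehat u_{n,m}-P_mu\|_2^2=2^{m(d+2b)}\int w(2^my)f(y)\,dy-\|P_mu\|_2^2,
$$

where $w(y)=\sum_k(\partial^\beta\phi)^2(y-k)$ is continuous and periodic. Approximate $w$ uniformly by trigonometric polynomials and apply the Riemann–Lebesgue lemma. The integral then tends to the mean of $w$, which is $\|\partial^\beta\phi\|_2^2>0$. At the level $2^m\asymp n^{1/(2s+1)}$ used in [8], the variance therefore exceeds the rate in (1.1) by a factor of order $n^{(d-1)/(2s+1)}$.

**Remark 3.3.** Lemma 3.1 leaves out the case where $p\ne2$ and both $D$ and the support of $f$ are unbounded. We claim no bias bound there. Inequality (3.1) still shows that, at the level of Theorem 3.2, the rate $\rho_n$ holds exactly when $B_{m(n)}+\Delta_{n,m(n)}=O(\rho_n)$.

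## 4. Application to Gaussian processes

Let $d=1$ and $D=\mathbb R$. Let $(X_i)_{i\in\mathbb Z}$ be a centered stationary Gaussian process with covariances $\gamma_k$. Assume that its innovation variance $\sigma^2=\operatorname{Var}(X_0\mid X_j,\ j<0)$ is positive.

**Proposition 4.1.** *For such a process, let $b<s<r$ and $2^{m(n)}\asymp n^{1/(2s+1)}$. Then (1.1) holds if and only if*

$$
\frac1{n^2}\sum_{j,k=1}^n\big(\gamma_{j-k}+\gamma_{j-k}^2\big)=O(\rho_n). \tag{4.1}
$$

Absolutely summable covariances always satisfy (4.1). If $\gamma_k\sim\kappa k^{-\alpha}$ with $\kappa>0$ and $0<\alpha<1$, the left side has order $n^{-\alpha}$. In that case (1.1) holds exactly when
$$\alpha\ge\frac{2(s-b)}{2s+1}.$$
This effect of long memory is known for kernel density estimators; see Hall and Hart [16] and Hall, Lahiri and Truong [17]. The proposition shows that the condition of Corollary 3.1 can be computed in such models.

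## 5. Concluding remarks

The error of the estimator consists of a martingale average, a deterministic bias and a term driven by $\bar f_n-f$. The first two obey the same upper bounds as for independent data. Under (C.4′), ergodicity makes the third tend to zero, but at no guaranteed speed. We have considered only the IMSE, and make no claim about the uniform convergence and asymptotic normality statements of [8].

## References

1. C. R. Genovese, M. Perone-Pacifico, I. Verdinelli, L. Wasserman, Non-parametric inference for density modes, *J. R. Stat. Soc. Ser. B*, **78** (2016), 99–126.
2. R. S. Singh, Applications of estimators of a density and its derivatives to certain statistical problems, *J. R. Stat. Soc. Ser. B*, **39** (1977), 357–363.
3. W. Härdle, G. Kerkyacharian, D. Picard, A. Tsybakov, *Wavelets, approximation, and statistical applications*, Springer, 1998.
4. B. L. S. Prakasa Rao, Nonparametric estimation of the derivatives of a density by the method of wavelets, *Bull. Inform. Cybernet.*, **28** (1996), 91–100.
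5. B. L. S. Prakasa Rao, Nonparametric estimation of partial derivatives of a multivariate probability density by the method of wavelets, In: *Asymptotics in statistics and probability*, 2000, 321–330.
6. N. Hosseinioun, H. Doosti, H. A. Niroumand, Nonparametric estimation of a multivariate probability density for mixing sequences by the method of wavelets, *Ital. J. Pure Appl. Math.*, **28** (2011), 31–40.
7. J. Dedecker, F. Merlevède, Density estimation for β-dependent sequences, arXiv:1605.05055, 2016.
8. S. Didi, S. Bouzebda, Wavelet-based estimators of partial derivatives of a multivariate density function for discrete stationary and ergodic processes, *AIMS Mathematics*, **10** (2025), 12519–12553.
9. L. Györfi, Strongly consistent density estimate from ergodic sample, *J. Multivariate Anal.*, **11** (1981), 81–84.
10. W. B. Wu, J. Mielniczuk, Kernel density estimation for linear processes, *Ann. Statist.*, **30** (2002), 1441–1459.
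11. U. Krengel, On the speed of convergence in the ergodic theorem, *Monatsh. Math.*, **86** (1978), 3–6.
12. P. Doukhan, P. Massart, E. Rio, The functional central limit theorem for strongly mixing processes, *Ann. Inst. H. Poincaré Probab. Statist.*, **30** (1994), 63–82.
13. T. M. Adams, A. B. Nobel, On density estimation from ergodic processes, *Ann. Probab.*, **26** (1998), 794–804.
14. Y. Meyer, *Wavelets and operators*, Cambridge University Press, 1992.
15. H. Triebel, *Theory of function spaces*, Birkhäuser, 1983.
16. P. Hall, J. D. Hart, Convergence rates in density estimation for data from infinite-order moving average processes, *Probab. Theory Related Fields*, **87** (1990), 253–274.
17. P. Hall, S. N. Lahiri, Y. K. Truong, On bandwidth choice for density estimation with dependent data, *Ann. Statist.*, **23** (1995), 2241–2263.

## A. Proofs

**Proof of Theorem 3.1.** By orthonormality and the bounded overlap of the cubes $I_{m,k}$,

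$$
\|H_m(y)\|_2^2=\sum_k(\partial^\beta\phi_{m,k})^2(y)\le A\,2^{m(d+2b)}\qquad\text{for every }y .
$$

Since $\mathbb E[H_m(X_i)\mid\mathcal F_{i-1}]=T_mf_i$, the function $M=\widehat u_{n,m}-T_m\bar f_n$ is an average of $n$ martingale differences with values in $V_m$. These are orthogonal, and conditional centering does not increase a second moment. Hence

$$
\mathbb E\|M\|_2^2=\frac1{n^2}\sum_{i=1}^n\mathbb E\|H_m(X_i)-T_mf_i\|_2^2\le\frac{A\,2^{m(d+2b)}}n. \tag{A.1}
$$

By (2.1),

$$
\widehat u_{n,m}-u=M+\big[T_m(\bar f_n-f)+(P_mu-u)\big].
$$

The first term in the bracket has mean zero, because $\mathbb E\,T_mf_i=\mathbb E\,H_m(X_i)=T_mf$. The second is deterministic. The squared norm of the bracket in $L_2(\Omega\times D)$ is therefore $\Delta_{n,m}+B_m$. The triangle inequality in that space, together with (A.1), gives (3.1).

Only cubes contained in $D^+$ contribute to $T_mg$ on $D$. The Cauchy–Schwarz inequality thus gives

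$$
\|T_mg\|_D^2\le\sum_{k:\,I_{m,k}\subset D^+}\|\partial^\beta\phi_{m,k}\|_2^2\int_{I_{m,k}}g^2\le A'\,2^{2mb}\|g\|_{D^+}^2 .
$$

Taking $g=\bar f_n-f$ and then expectations proves (3.2). □

**Proof of Lemma 3.1.** Case 1 is (2.2). In the other cases we may assume that $D$ is compact, since $P_mu-u$ vanishes outside $(\operatorname{supp}f)^+$. Case 2 then follows from (2.2) and Hölder's inequality.

In case 3, choose $\chi\in C_c^\infty$ equal to $1$ on $D^+$. On $D$ we have $P_mu-u=P_m(\chi u)-\chi u$. Since $\chi u\in W^{r-b,2}\subset\mathbf B_{s-b,2,\infty}$, inequality (2.2) applies with $p=2$. □

**Proof of Theorem 3.2.** At the chosen level,

$$
\frac{2^{m(d+2b)}}n\asymp2^{-2m(s-b)}\asymp2^{2mb}\,n^{-2s/(2s+d)}\asymp\rho_n .
$$

The equivalence follows from (3.1) and Lemma 3.1. The sufficiency of (C.1′) follows from (3.2). □

**Proof of Theorem 3.3.** The process will move between two distant cubes and occasionally stay in the first for a very long time.

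*Construction.* Let $g_0$ be a $C^\infty$ density supported in $[0,1]^d$. Put
$$v=(2L+2,0,\dots,0),\qquad g_1=g_0(\cdot-v),\qquad D=v+[0,1]^d,\qquad c=\tfrac14\|\partial^\beta g_0\|_2^2 .$$
We have $c>0$, because the Fourier transform of $g_0$ does not vanish near the origin.

Choose positive integers $N_1<N_2<\cdots$ such that $a_n\le c\,2^{-j-1}$ for all $n\ge N_j$. For $j\ge1$, set
$$\theta_j=\frac1{2N_{j+1}},\qquad \nu_j=\frac{2^{-j}\theta_j}{\sum_{l\ge1}2^{-l}\theta_l}.$$
Consider the transition matrix on $\{1,2,\dots\}$ given by

$$
Q(j,k)=(1-\theta_j)\mathbf 1_{\{j=k\}}+\theta_j\nu_k .
$$

It satisfies $\sum_j2^{-j}Q(j,k)=2^{-k}$. Let $(Z_i)$ be the stationary chain with this matrix and with $\mathbb P(Z_i=j)=2^{-j}$. Let $(U_i)$ be independent variables with density $g_0$, independent of $(Z_i)$. Define

$$
\varepsilon_i=\mathbf 1_{\{Z_i=1\}},\qquad X_i=U_i+\varepsilon_iv .
$$

Then $(X_i)$ is stationary with density $f=(g_0+g_1)/2$.

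*Mixing.* All entries of $Q$ are positive. The stationary countable chain $Z$ is thus irreducible and aperiodic, and hence strongly mixing. A past event $E$ and a future event $F$ of $X$ are conditionally independent given $Z$, so
$$\mathbb P(E\cap F)-\mathbb P(E)\mathbb P(F)=\operatorname{Cov}\big(\mathbb P(E\mid Z),\mathbb P(F\mid Z)\big).$$
The two conditional probabilities are $[0,1]$-valued functions of the corresponding past and future of $Z$. Therefore $X$ is strongly mixing too.

*The assumptions.* Since $U_i$ is independent of $(\varepsilon_i,\mathcal F_{i-1})$,
$$f_i=(1-\pi_i)g_0+\pi_ig_1,\qquad\text{where }\pi_i=\mathbb E[\varepsilon_i\mid\mathcal F_{i-1}].$$
This proves the first assertion, and with it (C.3), (C.4) and (C.4′).

As $\varepsilon_i=\mathbf 1_D(X_i)$, the variables $\varepsilon_i-\pi_i$ are bounded martingale differences, so their averages tend to $0$ almost surely. By Birkhoff's theorem, the averages of $\varepsilon_i$ tend to $1/2$. Hence $\bar\pi_n=n^{-1}\sum_{i=1}^n\pi_i\to1/2$ almost surely and, being bounded, in mean square. The identity

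$$
\bar f_n-f=(\bar\pi_n-\tfrac12)(g_1-g_0)
$$

now gives (C.1) and (C.2). It gives the same convergence in the norm of $L_2(\mathbb R^d)$.

*The lower bound.* Let $n\ge N_2$, and choose $j\ge2$ with $N_j\le n<N_{j+1}$. Then

$$
\mathbb P(Z_1=\dots=Z_n=j)\ge2^{-j}(1-\theta_j)^{n-1}\ge2^{-j}(1-n\theta_j)\ge2^{-j-1}.
$$

On this event, all $n$ observations lie in $[0,1]^d$. No cube $I_{m,k}$ with $m\ge0$ meets both $[0,1]^d$ and $D$. Consequently $\widehat u_{n,m}=0$ on $D$ for every $m\ge0$, and the squared error on $D$ equals $\|u\|_D^2=c$. The expectation in the third assertion is therefore at least $c\,2^{-j-1}\ge a_n$. □

**Proof of Corollary 3.1.** By (2.1),
$$\widehat u_{n,m}-\partial^\beta\bar f_n=M+(P_m-I)\partial^\beta\bar f_n,$$
and the two terms are orthogonal in $L_2$. Combining (A.1), (2.2) and (C.4′) gives

$$
\mathbb E\|\widehat u_{n,m}-\partial^\beta\bar f_n\|_2^2\le\frac{A\,2^{m(d+2b)}}n+C2^{-2m(s-b)}. \tag{A.2}
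$$

At the level in the first statement, the right side is $O(\rho_n)$. That statement follows by the triangle inequality.

For the second statement, fix a level $\ell$. The sequence $H_\ell(X_i)$ is bounded in $L_2$, stationary and ergodic. The mean ergodic theorem gives $\mathbb E\|\widehat u_{n,\ell}-P_\ell u\|_2^2\to0$. Together with (A.2) at level $\ell$, this yields

$$
\limsup_{n\to\infty}\big(\mathbb E\|\partial^\beta\bar f_n-u\|_2^2\big)^{1/2}\le C2^{-\ell(s-b)}+\|P_\ell u-u\|_2 .
$$

Letting $\ell\to\infty$ shows that the left side is zero. Applying (A.2) at level $m(n)$ finishes the proof. □

**Proof of Proposition 4.1.** The risk does not depend on the filtration, so take $\mathcal F_j=\sigma(X_l:l\le j)$. Write $X_j=Y_j+\xi_j$ with $Y_j=\mathbb E[X_j\mid\mathcal F_{j-1}]$. Then $f_j=g(\cdot-Y_j)$, where $g$ is the $\mathcal N(0,\sigma^2)$ density. All the $f_j$ have the same Sobolev norms, so (C.4′) holds.

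Let $c_k=\mathbb E[Y_0Y_k]$, and note that $|c_k|\le c_0=\gamma_0-\sigma^2$. Since $(Y_j)$ is Gaussian, Plancherel's formula gives

$$
\mathbb E\|\partial^\beta(\bar f_n-f)\|_2^2=\frac1{2\pi n^2}\sum_{j,k=1}^n\int_{\mathbb R}t^{2b}e^{-\gamma_0t^2}\big(e^{c_{j-k}t^2}-1\big)\,dt .
$$

For real $z$, we have $\tfrac12z^2e^{-|z|}\le e^z-1-z\le\tfrac12z^2e^{|z|}$. Because $c_0<\gamma_0$, the expression above lies between two positive constant multiples of $S_1+S_2$, where

$$
S_1=\frac1{n^2}\sum_{j,k=1}^nc_{j-k}=\operatorname{Var}\Big(\frac1n\sum_{j=1}^nY_j\Big)\ge0,\qquad S_2=\frac1{n^2}\sum_{j,k=1}^nc_{j-k}^2 .
$$

By Corollary 3.1, (1.1) is equivalent to $S_1+S_2=O(\rho_n)$.

It remains to replace $c_k$ by $\gamma_k$. The $\xi_j$ are orthogonal with variance $\sigma^2$, so this replacement changes $S_1^{1/2}$ by at most $\sigma n^{-1/2}$. For $k\ge1$, we have $\gamma_k-c_k=\mathbb E[\xi_{-k}Y_0]$, which is square summable by Bessel's inequality. The replacement therefore changes $S_2^{1/2}$ by $O(n^{-1/2})$. Since $n^{-1}=O(\rho_n)$, the condition $S_1+S_2=O(\rho_n)$ is equivalent to (4.1). □
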